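# Minimax Detection up to the Integrality Gap: Graph Changepoints and Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much power is lost when an NP-hard scan statistic is replaced by a convex relaxation. For detecting a large cluster with a sparse cut in Gaussian noise, we show that the whole loss can be charged to the cut parameter, and none to the signal-to-noise ratio. On every weighted graph, scaled to have average degree one, a polynomial-time quadratic test is as powerful against clusters of sparsity $\rho\le0.3$ as the best of all tests is against clusters of sparsity $\frac2\pi\arccos(1-\rho)$. The comparison holds at the same signal strength, above a mild floor, and up to arbitrarily small additive errors. The arccosine cannot be improved for quadratic tests. We prove the corresponding statement for every Boolean constraint satisfaction problem, with the arccosine replaced by the integrality gap curve of the basic semidefinite program. The proofs show that a rounding algorithm turns the dual solution of the testing program into a prior that defeats every test.

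## 1 Introduction

Many detection problems have an alternative that is specified by local constraints. In the changepoint problem of Sharpnack, Rinaldo and Singh (2012), the signal takes two values on the vertices of a graph and changes across few edges. The generalized likelihood ratio test for this problem contains the sparsest cut problem, so those authors relaxed it, obtaining the spectral scan statistic. They bounded its performance on every graph, but the bound does not say how much better an unrestricted test could be. Their later paper (2016) leaves open whether a polynomial-time test can reach the critical signal-to-noise ratio (SNR) on all graphs.

In optimization, the quality of a relaxation is established by rounding. One shows that a relaxed solution of value $c$ yields a true solution of value $\mathrm{Gap}(c)$. In this article we show that the same curve controls statistical performance. The test obtained from the relaxation at level $c$ is as powerful as the minimax test at level $\mathrm{Gap}(c)$, instance by instance, with no logarithmic or constant factor lost in the SNR.

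The argument has three steps. The best quadratic test over a relaxation is dual to a relaxed solution of small Frobenius norm. Gaussian rounding turns this solution into a random combinatorial signal and does not increase the Frobenius norm of the covariance. Finally, once noise is added, the rounded signal cannot be told apart from a Gaussian one, and for Gaussian signals the Frobenius norm determines the optimal power.

**Contributions.** (1) We prove the comparison above for changepoint detection on arbitrary weighted graphs (Theorem 3) and for every Boolean constraint satisfaction problem (Theorem 4). (2) We prove a Gaussian equivalence theorem for the output of rounding algorithms, which is the source of both lower bounds (Theorem 6). (3) We obtain a Cheeger inequality for the critical SNR with no dependence on the size of the graph (Theorem 8). On vertex-transitive graphs it is a purely spectral converse to the known spectral upper bounds. (4) We show that the arccosine is optimal for quadratic tests, by locating a phase transition of the minimax SNR on Kronecker graphs (Theorem 10).

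**Related Work.** Arias-Castro et al. (2011) and Addario-Berry et al. (2010) study detection for particular geometric and combinatorial classes. For sparse cuts, the lower bound of Sharpnack et al. (2016) requires a near-partition of the graph into equally sized sparse clusters. For clusters of bounded cut size, Sharpnack, Krishnamurthy and Singh (2013) match a degree-based lower bound up to logarithms on several graph families. Higher-order Cheeger inequalities (Lee et al., 2014; Li, 2026) produce $k$ disjoint sparse sets from the spectrum, but necessarily lose a factor $\sqrt{\log k}$. Our priors use overlapping sets and avoid that factor.

Gaussian power envelopes are classical for ellipsoids (Ermakov, 1990; Ingster and Suslina, 2003), and our testing program is a matrix version of the convex program used there. The product priors of that theory are not available for combinatorial alternatives. Moitra and Wein (2023) and Choi et al. (2026) study the limits of efficient tests in specific symmetric models under low-degree conjectures. Our minimax bounds are unconditional and assume no symmetry.

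From approximation algorithms we take hyperplane rounding (Goemans and Williamson, 1995) and the variable folding of Raghavendra and Steurer (2009). Our extremal graph is the one behind the dictatorship test of Khot et al. (2007).

### 1.1 Problem Setup

We observe $y=\beta+\xi\in\mathbb R^V$, where $|V|=n$ and $\xi\sim N(0,I)$. The noise variance is known and scaled to one.

**Graphs.** Let $G$ be a connected weighted graph with Laplacian $L$ and degrees $d_v$. Write $\bar d$ for the average degree and $\Delta=\max_v d_v/\bar d$. The *sparsity* of a nonempty set $C\subsetneq V$ is $n\,W(\partial C)/(|C||\bar C|)$, where $W(\partial C)$ is the weight of the edges leaving $C$. Let $\mathcal C(\rho,\gamma)$ consist of the sets with sparsity at most $\rho$ and $\min\{|C|,|\bar C|\}\ge\gamma n$. Put $\mathcal C(\rho)=\mathcal C(\rho,0)$. For a class $\mathcal C$ and an SNR $\eta$, we test
$$H_0:\beta=\mu\mathbf 1\qquad\text{against}\qquad H_1:\beta=\mu\mathbf 1+\delta\mathbf 1_C,\quad C\in\mathcal C,\quad\|\beta-\bar\beta\mathbf 1\|\ge\eta .$$
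Here $\mu$ and $\delta$ are unknown, and $\bar\beta$ is the average of the coordinates of $\beta$.

**Constraints.** Fix a family of predicates $P:\{\pm1\}^k\to\{0,1\}$. An *instance* is a list of constraints with weights $\pi_j$ summing to one. Each constraint applies a predicate to $k$ distinct variables, any of which may be negated. The degree of a variable is the weight of the constraints containing it, and $\Delta$ is again the ratio of maximum to average degree. Let $\mathrm{val}(s)$ be the weight satisfied by $s\in\{\pm1\}^V$, and let $\mathcal S(c)=\{s:\mathrm{val}(s)\ge c\}$. We test
$$H_0:\beta=0\qquad\text{against}\qquad H_1:\beta=\delta s,\quad s\in\mathcal S(c),\quad\|\beta\|\ge\eta .$$

**Definition.** In either model, $\mathrm{Pow}(T;\mathcal C,\eta)$ is the infimum over $H_1$ of the rejection probability of a test $T$. It equals one if the class is empty. The *minimax power* $\mathrm{Pow}^*_\alpha(\mathcal C,\eta)$ is its supremum over all tests of size at most $\alpha$. The *critical SNR* is $\eta^*(\mathcal C)=\inf\{\eta>0:\mathrm{Pow}^*_{1/4}(\mathcal C,\eta)\ge3/4\}$.

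**Notation.** We write $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms, $\langle A,M\rangle=\mathrm{tr}(AM)$, and $\circ$ for the entrywise product. A correlation matrix is a positive semidefinite matrix with unit diagonal. With $\Phi$ the normal distribution function, put $z_\alpha=\Phi^{-1}(1-\alpha)$ and
$$\Psi(u)=\Phi(u-z_\alpha).$$

## 2 Methods

We relax the set of second moment matrices of the signals. For a cluster with $p=|C|/n$, let $s_C=(\mathbf 1_C-p\mathbf 1)/\sqrt{p(1-p)}$. For a matrix $M$, let $h$ be the vector with entries $h_v=M_{vv}-1$.

**Lemma 1.** *If $C\in\mathcal C(\rho,\gamma)$, then $s_Cs_C^\top$ belongs to the convex set*
$$\mathcal M=\{M\succeq0:\ \mathrm{tr}M=n,\ M\mathbf 1=0,\ \langle L,M\rangle\le\rho n,\ \gamma\,hh^\top\preceq M\}.\tag{1}$$

*Proof.* We have $\|s_C\|^2=n$ and $s_C\perp\mathbf 1$, and $s_C^\top Ls_C/n$ is the sparsity of $C$. Checking the two values of $s_C$ gives $h=\frac{1-2p}{\sqrt{p(1-p)}}s_C$. The square of this coefficient is at most $1/\min\{p,1-p\}$. Convexity follows by writing the last constraint as a Schur complement. ∎

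Without its last constraint, (1) is the spectral relaxation. That constraint says that a solution with small eigenvalues must be spread evenly over the vertices.

For constraint satisfaction we use the *basic semidefinite program*. A solution consists of a correlation matrix $M$, a vector $m$ with $mm^\top\preceq M$, and local distributions $\mu_j$. Each $\mu_j$ is a distribution on assignments to the variables of constraint $j$, with means $m_v$ and product moments $M_{vw}$. The value of the solution is $\sum_j\pi_j\,\mu_j(\text{constraint }j\text{ holds})$.

In this model $\mathcal M$ is the set of matrices $M$ that extend to a solution of value at least $c$. It contains $ss^\top$ for each $s\in\mathcal S(c)$. The *integrality gap curve* of the predicate family is
$$\mathrm{Gap}(c)=\inf\Big\{\max_s\mathrm{val}(s):\ \text{instances having a semidefinite solution of value at least }c\Big\}.$$

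The test is the same in both models. Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$ for graphs and $\Pi=I$ for constraints. Fix a small $\kappa$ with $1/\kappa$ an integer, and assume $n\ge\kappa^{-4}$. Define
$$\mathcal A=\{A:0\preceq A\preceq\kappa\Pi,\ \|A\|_F\le1\},\qquad F=\max_{A\in\mathcal A}\min_{M\in\mathcal M}\langle A,M\rangle=\min_{M\in\mathcal M}\max_{A\in\mathcal A}\langle A,M\rangle .\tag{2}$$
Both sets are compact and convex, with semidefinite descriptions of polynomial size. So (2) can be solved to any fixed accuracy in polynomial time, and as is customary we treat the solution as exact.

Moving an optimal $A$ toward $\kappa\Pi$ does not decrease the objective, so we may assume $\|A\|_F=1$. Our statistic and its *effective dimension* are
$$\hat q=\frac{y^\top Ay-\mathrm{tr}A}{\sqrt2},\qquad\nu=\Big(\frac nF\Big)^2 .$$
The test $T$ rejects when $\hat q>z_\alpha+\varepsilon$. It does not depend on $\eta$. If $\mathcal M$ is empty, so is the alternative. In that case we never reject and set $\nu=0$, and the guarantees below are trivial.

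**Proposition 2.** *If $\kappa$ is small enough in terms of $\alpha$ and $\varepsilon$, then $T$ has size at most $\alpha$. For every $\eta>0$, its power is at least $\Psi(\eta^2/\sqrt{2\nu})-\varepsilon$.*

The proof is in the appendix. Thus $T$ performs at least as well as a $\chi^2$ test with $\nu$ degrees of freedom does in its Gaussian limit.

## 3 Theoretical Analysis

Our main results say that no test exceeds this power once the constraint level is moved along the rounding curve.

**Theorem 3.** *For all $\alpha,\varepsilon\in(0,1/2)$ there are constants $\kappa$ and $K$ with the following property. Let $G$ have $n\ge K$ vertices, let $0<\gamma\le1/2$ and $0<\rho\le0.3\,\bar d$, and put*
$$\rho^+=\frac{2\bar d}{\pi}\arccos\Big(1-\frac\rho{\bar d}\Big).$$
*Then, for every $\eta$ with $\eta^2\ge K\Delta/\gamma$,*
$$\mathrm{Pow}^*_\alpha\big(\mathcal C(\rho^++\varepsilon\bar d,\tfrac12-\varepsilon),\eta\big)-\varepsilon\ \le\ \Psi\Big(\frac{\eta^2}{\sqrt{2\nu}}\Big)\ \le\ \mathrm{Pow}\big(T;\mathcal C(\rho,\gamma),\eta\big)+\varepsilon .$$

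The competing test on the left has unlimited computation, knows $\eta$, and needs to detect only near-bisections. The condition on $\eta$ is mild. Vanishing error probabilities require $\eta\to\infty$ even when the cluster is known, and $\Delta/\gamma$ may then grow in proportion to $\eta^2$.

**Theorem 4.** *For all $k$ and all $\alpha,\varepsilon\in(0,1/2)$ there are constants $\kappa$ and $K$ with the following property. For every family of $k$-ary predicates, every instance with $n\ge K$, every $c\in[0,1]$ and every $\eta$ with $\eta^2\ge K\Delta$,*
$$\mathrm{Pow}^*_\alpha\big(\mathcal S(\mathrm{Gap}(c-\varepsilon)-\varepsilon),\eta\big)-\varepsilon\ \le\ \Psi\Big(\frac{\eta^2}{\sqrt{2\nu}}\Big)\ \le\ \mathrm{Pow}\big(T;\mathcal S(c),\eta\big)+\varepsilon .\tag{3}$$

The right-hand inequalities are Proposition 2. The left-hand inequalities rest on two results, both proved in the appendix. The first extracts from the dual solution a correlation matrix with no dominant eigenvalue.

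**Lemma 5.** *Let $M$ attain the outer minimum in (2). Then $\|M\|_{op}\le F/\kappa$, and there is a correlation matrix $R$ with*
$$\|R\|_F\le(1+\kappa)F,\qquad\|R\|_{op}\le2\kappa F .$$
*Moreover, $M$ and $R$ are the Gram matrices of vectors $x_v$ and $r_v$ satisfying*
$$\|x_v-r_v\|^2\le|h_v|+2e_v,\qquad\text{where } e_v\ge0\text{ and }\sum_ve_v\le F/\kappa .$$

For the second result, let $(Z_v)$ be jointly Gaussian centered vectors in $\mathbb R^D$ with $\mathrm{Cov}(Z_v,Z_w)=R_{vw}I_D$. Let $g:\mathbb R^D\to\{\pm1\}$ be measurable and odd almost everywhere. We call $s=(g(Z_v))_{v\in V}$ a *rounding* of $R$.

Put $Y=\mathbb E\,ss^\top$. The Hermite expansion of $g$ gives $Y=\sum_{j\text{ odd}}c_jR^{\circ j}$, with $c_j\ge0$ and $\sum_j c_j=1$. This formula and the Schur product theorem give
$$|Y_{vw}|\le|R_{vw}|,\qquad\|Y\|_{op}\le\|R\|_{op}.\tag{4}$$

**Theorem 6.** *Fix $\tau,\alpha\in(0,1)$ and $B>0$. Let $s$ be a rounding of a correlation matrix $R\succeq\tau I$, independent of $\xi$. Suppose that $\mathbb P(s\in\mathcal E)\ge\tau$ and that $t>0$ satisfies $t\|R\|_F\le B$. Then*
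$$d_{TV}\Big(\mathrm{Law}\big(\sqrt t\,s+\xi\mid s\in\mathcal E\big),\ N(0,I+tY)\Big)=o(1)\qquad\text{as }t\|R\|_{op}\to0,$$
*uniformly in all other quantities. Consequently, for every test with rejection probability at most $\alpha$ at $\beta=0$, there is an $s\in\mathcal E$ such that its power at $\beta=\sqrt t\,s$ is at most*
$$\Psi\big(t\|R\|_F/\sqrt2\big)+o(1).$$

The event $\mathcal E$ is arbitrary. This matters because rounding algorithms are only guaranteed to succeed in expectation, whereas the prior must be supported on the alternative. We will apply the theorem to $R_\tau=(1-\tau)R+\tau I$, whose Frobenius and operator norms are at most those of $R$.

*Proof of Theorem 3.* Put $u=\eta^2/\sqrt{2\nu}=\eta^2F/(\sqrt2n)$, and fix $u_0$ with $\Psi(u_0)\ge1-\varepsilon$. There is nothing to prove if $u\ge u_0$, so assume $u<u_0$. We choose first $\tau$ small, then $\kappa$ small, and then $K$ large, all in terms of $\alpha$ and $\varepsilon$. The quantity
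$$\omega=\frac{\Delta F}{\gamma\kappa n}\le\frac{\sqrt2\,u_0}{\kappa K}\tag{5}$$
is then as small as we wish.

Apply Lemma 5. Draw an edge $(v,w)$ with probability proportional to its weight and orient it at random. Each endpoint equals any given vertex with probability at most $\Delta/n$. By (1), $\gamma\|h\|^2\le\|M\|_{op}\le F/\kappa$. Hence
$$\mathbb E\|x_v-r_v\|^2\le\sqrt\omega+2\omega,\qquad\mathbb E\|x_v-x_w\|^2=\frac{2\langle L,M\rangle}{n\bar d}\le\frac{2\rho}{\bar d}.$$
For small $\omega$, Minkowski's inequality gives $\mathbb E R_{vw}\ge1-\rho/\bar d-\tau$. Therefore
$$\mathbb E(R_\tau)_{vw}\ge r_1:=1-\rho/\bar d-2\tau\ge0.695 .$$

The tangent to $\arccos$ at $r_1$ lies above $\arccos$ on $[0,1]$, by concavity. At $-1$ the tangent equals $\theta+\cot(\theta/2)$, where $\theta=\arccos r_1$. This expression decreases in $\theta\in(0,\pi/2)$ and exceeds $3.15$ when $r_1=0.695$. Since $\arccos$ is convex on $[-1,0]$, the tangent lies above it there too. It follows that
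$$\mathbb E\arccos(R_\tau)_{vw}\le\arccos r_1\le\arccos(1-\rho/\bar d)+\pi\sqrt\tau .$$

Round $R_\tau$ with $D=1$ and $g=\mathrm{sign}$. An edge $(v,w)$ is cut with probability $\arccos((R_\tau)_{vw})/\pi$. So $X=s^\top Ls/(n\bar d)$, which lies in $[0,2]$, has mean at most $\rho^+/\bar d+2\sqrt\tau$. By Markov's inequality, $X\le\mathbb EX+\varepsilon/4$ with probability at least $\varepsilon/9$. By (4), $\mathbb E\bar s^2\le2\kappa F/n\le2\omega$. Thus
$$\mathcal E=\{X\le\mathbb EX+\varepsilon/4,\ |\bar s|\le\tau\}$$
has probability at least $\varepsilon/9-2\omega/\tau^2\ge\tau$.

For $s\in\mathcal E$, the set $\{v:s_v=1\}$ has sparsity $\bar dX/(1-\bar s^2)$. It therefore belongs to $\mathcal C(\rho^++\varepsilon\bar d,\frac12-\varepsilon)$. With $t=\eta^2/(n(1-\tau^2))$, the signal $\sqrt t\,s$ has SNR at least $\eta$. Finally,
$$\frac{t\|R_\tau\|_F}{\sqrt2}\le\frac{1+\kappa}{1-\tau^2}\,u,\qquad t\|R_\tau\|_{op}\le4\kappa u_0 .$$
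For small $\tau$ and $\kappa$, Theorem 6 bounds the minimax power by $\Psi(u)+\varepsilon$. ∎

Theorem 4 uses a different rounding function and is proved in the appendix. For predicates invariant under a global sign change, its curve is the best available to any efficient procedure that also reports its power.

**Proposition 7.** *Suppose that $P(-x)=P(x)$ for every predicate, and that $c'>\mathrm{Gap}(c+\theta)$ for some $\theta>0$. Assume the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. Take $\alpha=1/4$, $\varepsilon=1/10$ and any $K$. Then no polynomial-time algorithm always returns a number $\nu$ such that (3) holds, with $\mathcal S(c')$ on the left, for some test $T$ of size at most $\alpha$.*

For small $\rho/\bar d$ we have $\rho^+\asymp\sqrt{\bar d\rho}$, as in Cheeger's inequality. If we accept constant factors, the additive error and the condition on $\eta$ can both be removed.

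**Theorem 8.** *Let $0<\rho\le\bar d$ and $0<\gamma\le1/4$. On every graph there is a polynomial-time test of size at most $1/4$ whose power over $\mathcal C(\rho,\gamma)$ is at least $3/4$ whenever*
$$\eta\ge\frac{K_0}{\sqrt\gamma}\ \eta^*\Big(\mathcal C\big(8\sqrt{\bar d\rho/\gamma},\,\gamma\big)\Big).$$
*Here $K_0$ is a universal constant.*

## 4 Specific Graph Models

We consider two families. On the first, the spectral relaxation already suffices. The second shows that Theorem 3 is sharp.

### 4.1 Vertex-Transitive Graphs

This family includes all tori and all Cayley graphs. Let $N_L(\lambda)$ be the number of eigenvalues of $L$ in $(0,\lambda]$.

**Corollary 9.** *Let $G$ be vertex-transitive.*

*(a) Theorem 3 holds with the full class $\mathcal C(\rho)$ on the right and the condition $\eta^2\ge K$, for a test whose matrix $A$ is a function of $L$.*

*(b) There are universal constants $K_1,K_2>0$ such that, for every $\rho>0$,*
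$$K_1\,N_L\big(\rho^2/(64\bar d)\big)^{1/4}\le\eta^*(\mathcal C(\rho))\le K_2\,N_L(2\rho)^{1/4}.$$

The upper bound in (b) is the usual $\chi^2$ bound. The lower bound shows that small eigenvalues obstruct every test, including those that make no use of the spectrum.

### 4.2 Kronecker Graphs

Fix $r\in(0,1)$. Let $G_\ell$ have vertex set $\{\pm1\}^\ell$ and weights $W_{xx'}=\prod_i(1+rx_ix'_i)/2$ for $x\ne x'$. Apart from its diagonal, the weight matrix is the $\ell$th Kronecker power of a $2\times2$ matrix, as in Leskovec et al. (2010). We have $\bar d\to1$ as $\ell\to\infty$, and the coordinate cuts have sparsity $1-r$. Put $\rho_c=\frac2\pi\arccos r$.

**Theorem 10.** *Fix $\rho$ and let $\ell\to\infty$.*

*(a) If $1-r\le\rho<\rho_c$, then $\eta^*(\mathcal C(\rho))\asymp\sqrt{\log\ell}$.*

*(b) If $\rho>\rho_c$, then $\eta^*(\mathcal C(\rho))\gtrsim\ell^{1/4}$.*

*(c) If $\eta=o(\ell^{1/4})$, then every test that thresholds a polynomial of degree at most two has power at most its size plus $o(1)$ over $\mathcal C(1-r,1/2)$.*

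At $\rho=1-r$ we have $\rho^+\to\rho_c$, so the critical SNR jumps exactly at the level appearing in Theorem 3. By (a) and (c), that theorem fails for every quadratic test if $\rho^+/\bar d$ is lowered by a fixed amount. It still fails if the quadratic test is given any constant multiple of the signal strength.

## 5 Discussion

For the classes considered here, a Gaussian rounding algorithm is also a minimax lower bound, and its approximation guarantee accounts for the entire statistical cost of the relaxation. The number $\nu$ certifies both the power of the test and the failure of all other tests at the relaxed level.

The results compare two constraint levels, and we do not determine the minimax power at a single level. Theorem 3 is most informative when $\rho/\bar d$ is a constant. When $\rho/\bar d\to0$, as for large blocks in a lattice, the square root in Theorem 8 can be far from tight. We have proved optimality of the curves for quadratic tests on graphs and, conditionally, for procedures that report their power on sign-invariant constraint problems. Whether an arbitrary polynomial-time test can beat them remains open.

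## 6 Appendix

### 6.1 Proofs in Section 2

*Proof of Proposition 2.* Under $H_0$, the statistic equals $q_0=(\xi^\top A\xi-\mathrm{tr}A)/\sqrt2$. The eigenvalues of $A$ lie in $[0,\kappa]$ and their squares sum to one. By the Berry–Esseen theorem, the distribution function of $q_0$ is within $O(\kappa)$ of $\Phi$. This gives the size.

Under $H_1$,
$$\hat q=q_0+a+\sqrt2\,\beta^\top A\xi,\qquad a=\frac{\beta^\top A\beta}{\sqrt2}\ge\frac{\eta^2F}{\sqrt2\,n}=\frac{\eta^2}{\sqrt{2\nu}} .$$
Since $A^2\preceq\kappa A$, the linear term has variance at most $3\kappa a$. If $a\le\kappa^{-1/2}$, that term tends to zero in probability as $\kappa\to0$, and the power is $\Psi(a-\varepsilon)+o(1)$. If $a>\kappa^{-1/2}$, the power is $1-o(1)$ by Chebyshev's inequality. Both errors are uniform, and $\Psi$ is $0.4$-Lipschitz. ∎

### 6.2 Proofs in Section 3

*Proof of Lemma 5.* We have $\langle A,M\rangle\le F$ for all $A\in\mathcal A$. Taking $A=\Pi/\sqrt n$ gives $F\ge\sqrt n\ge\kappa^{-2}$.

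Split the spectral decomposition as $M=M_0+M_1$, where $M_1$ contains the eigenvalues exceeding $\kappa F$. If $Q$ projects onto at most $\kappa^{-2}$ eigenvectors in the range of $M$, then $\kappa Q\in\mathcal A$. Hence $\|M\|_{op}\le F/\kappa$, the rank of $M_1$ is less than $\kappa^{-2}$, and $\mathrm{tr}M_1\le F/\kappa$. Also $\|M_0\|_F\le F$. Otherwise $M_0/\|M_0\|_F$ would belong to $\mathcal A$ and have inner product greater than $F$ with $M$.

Let $a_v=(M_0)_{vv}$ and $e_v=(M_1)_{vv}$. Take Gram vectors $x^0_v$ for $M_0$, Gram vectors $x^1_v$ for $M_1$, and orthonormal vectors $o_v$, in three mutually orthogonal spaces. Put
$$x_v=x^0_v+x^1_v,\qquad r_v=\frac{x_v^0}{\max\{1,\sqrt{a_v}\}}+\sqrt{(1-a_v)_+}\;o_v .$$
The $r_v$ are unit vectors, and $\|x_v-r_v\|^2\le|a_v-1|+e_v\le|h_v|+2e_v$.

Their Gram matrix $R$ satisfies $\|R\|_{op}\le\kappa F+1\le2\kappa F$. Its off-diagonal entries are bounded in absolute value by those of $M_0$. Since $1-a_v^2\le2(1-a_v)$ and $\sum_v(1-a_v)=\mathrm{tr}M_1$,
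$$\|R\|_F^2\le F^2+\sum_v(1-a_v^2)\le F^2+2F/\kappa\le(1+\kappa)^2F^2 .\qquad∎$$

The proof of Theorem 6 uses a standard fact about Gaussian functionals. Part (i) is a form of the second order Poincaré inequality of Chatterjee (2009).

**Lemma 11.** *Let $H$ be a smooth centered function of a standard Gaussian vector. Suppose that $\mathbb E\|\nabla H\|^2\le a^2$ and that $\|\nabla^2H\|_{op}\le b$ everywhere.*

*(i) For all real $\lambda$, $\ |\mathbb Ee^{i\lambda H}-e^{-\lambda^2\mathrm{Var}(H)/2}|\le\lambda^2ab$.*

*(ii) If $|\lambda|b\le1/4$, then $\mathbb Ee^{\lambda H}\le2e^{3\lambda^2a^2}$.*

*Proof.* Let $P_\theta$ be the Ornstein–Uhlenbeck semigroup. Put $U=\int_0^\infty e^{-\theta}P_\theta\nabla H\,d\theta$ and $\Gamma=\langle\nabla H,U\rangle$. Gaussian integration by parts gives $\mathbb E[Hf(H)]=\mathbb E[\Gamma f'(H)]$, so $\mathbb E\Gamma=\mathrm{Var}(H)$. Both $\nabla H$ and $U$ are $b$-Lipschitz with second moment at most $a^2$. The Poincaré inequality gives $\mathrm{Var}(\Gamma)\le4a^2b^2$. Hence the characteristic function $\phi$ of $H$ satisfies
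$$|\phi'(\lambda)+\lambda\mathrm{Var}(H)\phi(\lambda)|\le2ab|\lambda| .$$
Integrating proves (i).

For (ii), the Maurey–Pisier inequality (Pisier, 1986) gives $\mathbb Ee^{\lambda H}\le\mathbb E\exp(\pi^2\lambda^2\|\nabla H\|^2/8)$. By Gaussian concentration, $X=(\|\nabla H\|-a)_+$ satisfies $\mathbb P(X>x)\le e^{-x^2/(2b^2)}$. Now use $\|\nabla H\|^2\le2a^2+2X^2$. ∎

*Proof of Theorem 6.* Consider any sequence of data with $b=t\|R\|_{op}\to0$. By passing to subsequences, we may assume $t^2\|Y\|_F^2\to\vartheta$. Implied constants may depend on $\tau$, $B$ and a fixed argument $\lambda$. Since $R$ has unit diagonal, $t\le b$ and $t^2n\le B^2$. Let $s'$ and $s''$ be independent copies of $s$. We do not condition on $\mathcal E$ until Step 4.

Write $Z_v=\zeta_v+\sqrt\tau\,N_v$. Here the $N_v$ are independent standard Gaussian vectors, and $\zeta$ is independent of them with covariance $\Sigma\otimes I_D$, where $\Sigma=R-\tau I$. The function $\varphi(x)=\mathbb E\,g(x+\sqrt\tau N_v)$ is odd and smooth. Whatever $g$ and $D$ are, it satisfies
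$$|\varphi|\le1,\qquad\|\nabla\varphi\|\le\tau^{-1/2},\qquad\|\nabla^2\varphi\|_{op}\le2/\tau .$$
Put $f_v=\varphi(\zeta_v)$ and $e=s-f$. Given $\zeta$, the $e_v$ are independent and centered, with variances $1-f_v^2$. Hence $\mathbb Eff^\top\preceq Y$, and $|\mathbb Ef_vf_w|\le|R_{vw}|$ by (4).

*Step 1: for each fixed $\lambda$, $\limsup\mathbb Ee^{\lambda t\langle s,s'\rangle}<\infty$.*

Applying Hoeffding's lemma to $e$ and then to $e'$ bounds the expectation by $e^{\lambda^2t^2n}\,\mathbb Ee^{\lambda H}$, where $H=t\langle f,f'\rangle$. The Hessian of $H$ in $(\zeta,\zeta')$ is block diagonal, with blocks of norm $O(t)$. As a function of the underlying standard Gaussian vector, $H$ therefore has Hessian of norm $O(b)$. It is centered, and
$$\mathbb E\|\nabla H\|^2=2t^2\sum_{v,w}\Sigma_{vw}\,\mathbb E\langle\nabla\varphi(\zeta_v),\nabla\varphi(\zeta_w)\rangle\,\mathbb Ef'_vf'_w\le\frac{2t^2\|R\|_F^2}{\tau}=O(1).$$
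Lemma 11(ii) gives the claim.

*Step 2: $t^2s^\top Ys\to\vartheta$ and $t^2s^\top Ys'\to0$ in probability.*

The second quantity has second moment $t^4\,\mathrm{tr}Y^4\le b^2B^2$. The first has mean $t^2\|Y\|_F^2$. To bound its variance, write
$$s^\top Ys=f^\top Yf+2f^\top Ye+\sum_{v\ne w}Y_{vw}e_ve_w+\|e\|^2 ,$$
and note that $\mathbb E\|Yf\|^2\le\mathrm{tr}Y^3\le\|R\|_{op}\|R\|_F^2$.

- By the Poincaré inequality, the first term has variance $O(\|R\|_{op}\,\mathbb E\|Yf\|^2)$.
- The second term has second moment at most $4\,\mathbb E\|Yf\|^2$.
- The third term has second moment at most $2\|Y\|_F^2$.
- The fourth term has conditional variance $O(n)$ given $\zeta$. Its conditional mean $\sum_v(1-f_v^2)$ has variance $O(n\|R\|_{op})$, again by the Poincaré inequality.

After multiplication by $t^4$, each of these bounds is $O(b^2)$.

*Step 3: with $\mathcal G(x)=\mathbb E_se^{\langle x,s\rangle}$, we have*
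$$\mathcal G(ts')\to e^{\vartheta/2}\quad\text{and}\quad\mathcal G(ts'+ts'')\to e^{\vartheta}\qquad\text{in }L^1.\tag{6}$$

Let $x$ be $ts'$ or $ts'+ts''$, and condition on it. Write $\langle x,s\rangle=H_x+\langle x,e\rangle$, where $H_x=\langle x,f\rangle$. Since $|x_v|\le2t$, a Taylor expansion gives
$$\mathbb E\big[e^{i\lambda\langle x,e\rangle}\mid\zeta,x\big]=e^{-\lambda^2V_x/2}+O(nt^3),\qquad V_x=\sum_vx_v^2(1-f_v^2).$$
Here $nt^3\to0$. The Poincaré inequality gives $\mathrm{Var}(V_x\mid x)=O(nt^4\|R\|_{op})\to0$.

The Hessian of $H_x$ has norm $O(b)$. Since $|\mathbb Ex_vx_w|\le2t^2|R_{vw}|$, the computation in Step 1 shows that $\mathbb E\|\nabla H_x\|^2=O(1)$ after averaging over $x$. Also $\mathrm{Var}(H_x\mid x)+\mathbb E[V_x\mid x]=x^\top Yx$. Lemma 11(i) now yields
$$\mathbb E\big[e^{i\lambda\langle x,s\rangle}\mid x\big]-e^{-\lambda^2x^\top Yx/2}\to0\qquad\text{in }L^1 .$$

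By Step 2, the conditional law of $\langle x,s\rangle$ converges weakly, in probability, to $N(0,\vartheta)$ or $N(0,2\vartheta)$ respectively. By Step 1 and the Cauchy–Schwarz inequality, $\mathbb Ee^{2\langle x,s\rangle}$ is eventually bounded. Truncating the exponential at height $\theta$ therefore costs $O(1/\theta)$ in $L^1$. This proves (6).

*Step 4: comparison of likelihood ratios.*

Let $\psi=\mathbf 1_{\mathcal E}/\mathbb P(s\in\mathcal E)$, so that $\psi\le1/\tau$. Put $J(s,s')=e^{t\langle s,s'\rangle}-e^{\vartheta/2}$. The Cauchy–Schwarz inequality in $s$ gives
$$\big(\mathbb E\,\psi(s)\psi(s')J(s,s')\big)^2\le\tau^{-4}\,\mathbb E_{s',s''}\big|\mathbb E_sJ(s,s')J(s,s'')\big| .$$
The inner expectation equals
$$\mathcal G(ts'+ts'')-e^{\vartheta/2}\big(\mathcal G(ts')+\mathcal G(ts'')\big)+e^\vartheta ,$$
which tends to zero in $L^1$ by (6).

Let $\Lambda$ and $\Lambda_*$ be the densities, with respect to $N(0,I)$, of the two laws in the theorem. We have just shown that
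$$\mathbb E_0\Lambda^2=\mathbb E\,\psi(s)\psi(s')e^{t\langle s,s'\rangle}\to e^{\vartheta/2}.$$
Gaussian integration gives
$$\mathbb E_0\Lambda_*^2=\det(I-t^2Y^2)^{-1/2}\to e^{\vartheta/2},\qquad\mathbb E_0\Lambda\Lambda_*=\mathbb E\,\psi(s)e^{t^2s^\top Ys/2}.$$
By Step 2 and the boundedness of $\psi$, the last quantity has limit inferior at least $e^{\vartheta/2}$. Hence $\mathbb E_0(\Lambda-\Lambda_*)^2\to0$, which proves the first assertion.

The eigenvalues of $tY$ tend to zero uniformly, and the sum of their squares tends to $\vartheta$. So $\log\Lambda_*$ converges in law to $N(-\vartheta/4,\vartheta/2)$ under $N(0,I)$, and to $N(\vartheta/4,\vartheta/2)$ under $N(0,I+tY)$. By the Neyman–Pearson lemma, the optimal power tends to $\Psi(\sqrt{\vartheta/2})$. The minimum power over $\mathcal E$ is at most the average power, and $\|Y\|_F\le\|R\|_F$. The second assertion follows. ∎

*Proof of Theorem 4.* As for Theorem 3, assume $u<u_0$ and choose $\tau$, $\kappa$ and $K$ in this order. Define $\omega$ by (5) with $\gamma=1$. Let $(M,m,\mu_j)$ extend the optimal $M$, and apply Lemma 5. Here $h=0$ and $\|m\|^2\le\|M\|_{op}\le F/\kappa$.

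Call a constraint *regular* if each of its variables has $|m_v|\le\tau$ and $\|x_v-r_v\|\le\tau$. Degrees are at most $k\Delta/n$, so the other constraints have weight at most $3k\omega/\tau^2\le\tau$. For distinct variables of a regular constraint, $|M_{vw}-(R_\tau)_{vw}|\le3\tau$.

We construct $g$ by variable folding (Raghavendra and Steurer, 2009). Let $Z$ have covariance $R_\tau\otimes I_D$, and put $\hat Z_v=Z_v/\|Z_v\|$. Choose $D$ so large that, for each pair $v,w$,
$$\big|\langle\hat Z_v,\hat Z_w\rangle-(R_\tau)_{vw}\big|\le\tau/4\tag{7}$$
with probability at least $1-\tau/k^2$. Partition an open hemisphere into cells $B_1,\dots,B_N$ of diameter at most $\tau/4$, and pick $p_i\in B_i$. When $\hat Z_v\in\pm B_i$, assign to $v$ the vector $p(v)=\pm p_i$ and the literal $\pm a_i$. Here $a_1,\dots,a_N$ are new Boolean variables.

Draw a constraint $j$ from $\pi$, independently of $Z$. Call $(j,Z)$ *good* if $j$ is regular and (7) holds for all pairs of its variables. This has probability at least $1-2\tau$. For distinct variables in a good constraint,
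$$|\langle p(v),p(w)\rangle-M_{vw}|\le4\tau,\qquad|\langle p(v),p(w)\rangle|\le1-\tau/4 .$$
In particular, their literals involve distinct new variables. Substituting these literals and conditioning on goodness defines an instance $\mathcal J$ on $a_1,\dots,a_N$, over the same predicates.

We claim that $\mathcal J$ has semidefinite value at least $c-\varepsilon$. Put $\lambda=4k^2\tau$. Use the zero mean vector and the matrix $(1-\lambda)(\langle p_i,p_{i'}\rangle)_{i,i'}+\lambda I$.

To define the local distributions, take a good constraint $j$ and a set $S$ of one or two of its variables. The *target* of $S$ is $0$ if $S$ is a singleton and $\langle p(v),p(w)\rangle$ if $S=\{v,w\}$. Let $\delta_S$ be the target minus the corresponding moment of $\mu_j$, so that $|\delta_S|\le4\tau$. There are at most $k^2$ such sets. Hence
$$1+\frac{1-\lambda}{\lambda}\sum_S\delta_S\prod_{v\in S}s_v$$
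is nonnegative, and it is the density of a probability distribution $\mu'$ with respect to the uniform one. The moments of $(1-\lambda)\mu_j+\lambda\mu'$ are exactly $1-\lambda$ times the targets, as required. The resulting solution has value at least $(1-\lambda)(c-2\tau)\ge c-\varepsilon$.

By the definition of the gap curve, some assignment $a$ has value at least $\mathrm{Gap}(c-\varepsilon)$ in $\mathcal J$. Set $g(z)=\pm a_i$ when $z/\|z\|\in\pm B_i$. This function is odd, and the rounding $s$ of $R_\tau$ satisfies $\mathbb E\,\mathrm{val}(s)\ge\mathrm{Gap}(c-\varepsilon)-2\tau$. Since $0\le\mathrm{val}\le1$, the set $\mathcal E=\mathcal S(\mathrm{Gap}(c-\varepsilon)-\varepsilon)$ has probability at least $\varepsilon-2\tau\ge\tau$.

With $t=\eta^2/n$, we have $t\|R_\tau\|_F/\sqrt2\le(1+\kappa)u$ and $t\|R_\tau\|_{op}\le4\kappa u_0$. Theorem 6 completes the proof. ∎

*Proof of Proposition 7.* Under the Unique Games Conjecture, it is NP-hard to distinguish $\max\mathrm{val}\ge c$ from $\max\mathrm{val}<c'$ (Raghavendra, 2008). Given an instance, put $\eta^2=K\Delta$ and take $N=\lceil100\eta^4+K\rceil$ disjoint copies. The size remains polynomial, and neither $\Delta$ nor the optimum changes.

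If the optimum is below $c'$, then $\mathcal S(c')$ is empty, and the middle term of (3) is at least $0.9$.

If the optimum is at least $c$, flip an optimal assignment by independent signs on the copies. This is a prior on $\mathcal S(c)$, and the $\chi^2$ divergence of its mixture from the null is $\cosh(\eta^2/N)^N-1<0.01$. Every test of size $1/4$ then has power at most $0.3$, so the middle term is at most $0.4$. Thus $\nu$ distinguishes the two cases. ∎

For Theorem 8 we round the entrywise square of a correlation matrix.

**Lemma 12.** *Let $R$ be a correlation matrix with $\langle L,R\rangle\le\lambda n$ and $\|R\|_F\le n/8$. Then*
$$\eta^*\Big(\mathcal C\big(8\sqrt{\bar d\lambda},\,1/4\big)\Big)^2\ge\frac{n}{32\|R\|_F}.$$

*Proof.* Let $s=\mathrm{sign}(Z)$, where $Z\sim N(0,R\circ R)$. An edge is cut with probability $\arccos(R_{vw}^2)/\pi\le\sqrt{1-R_{vw}}$. By Jensen's inequality, $\mathbb E\,s^\top Ls/n\le2\sqrt{\bar d\lambda}$. By (4), $\mathbb E\bar s^2\le\|R\|_F^2/n^2\le1/64$. So with probability at least $1/2$ we have both $s^\top Ls/n\le6\sqrt{\bar d\lambda}$ and $|\bar s|\le1/2$. On this event $\mathcal E$, the set $\{v:s_v=1\}$ lies in the stated class.

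We use the Gaussian Brascamp–Lieb inequality (Chen et al., 2015, Theorem 1(i)). It states that if $Z$ has unit variances and covariance at most $\mathrm{diag}(p_v)$, then $\mathbb E\prod_vf_v(Z_v)\le\prod_v(\mathbb Ef_v(Z_v)^{p_v})^{1/p_v}$ for nonnegative $f_v$. By diagonal dominance we may take $p_v=\sum_wR_{vw}^2$. Conditioning on an independent copy $s'$ gives
$$\mathbb Ee^{t\langle s,s'\rangle}\le\prod_v\cosh(tp_v)^{1/p_v}\le e^{t^2\|R\|_F^2/2}.$$

Now condition both copies on $\mathcal E$. The expectation is then at most $7$ at $t=1/\|R\|_F$. It is convex in $t$ and equals one at zero, so it is at most $5/4$ at $t=1/(24\|R\|_F)$. For this $t$, the mixture with signal $\sqrt t\,s$ is within total variation distance $1/4$ of the null. Its squared SNR is at least $3nt/4$. ∎

*Proof of Theorem 8.* We may assume that $\mathcal C(\rho,\gamma)$ is nonempty. Replace the last constraint of (1) by $M_{vv}\ge\gamma$ for all $v$, which each $s_Cs_C^\top$ satisfies. Let $M$ be the feasible point of least Frobenius norm, and put $A=M/\|M\|_F$. By convexity, $s_C^\top As_C\ge\|M\|_F$ throughout the class. Reject when $\hat q>2$. The decomposition in the proof of Proposition 2 and Chebyshev's inequality give size at most $1/4$. They also give power at least $3/4$ once $\eta^2$ exceeds a constant times $n/\|M\|_F$.

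Let $R_{vw}=M_{vw}/\sqrt{M_{vv}M_{ww}}$, so that $\|R\|_F\le\|M\|_F/\gamma$. Projection onto the ball of radius $\sqrt\gamma$ is a contraction, so $\langle L,R\rangle\le\rho n/\gamma$. If $\|M\|_F\le\gamma n/8$, Lemma 12 finishes the proof.

Otherwise the test needs only $\eta^2=O(1/\gamma)$. The relaxed class contains $\mathcal C(\rho,\gamma)$, and every nonempty class has $\eta^*\ge1$ by the Neyman–Pearson lemma. ∎

### 6.3 Proofs in Section 4

*Proof of Corollary 9.* (a) Drop the last constraint of (1), so that Proposition 2 covers all of $\mathcal C(\rho)$. The program (2) is invariant under automorphisms of $G$. Averaging an optimal $M$ over them gives an optimal $M$ with $h=0$. The proof of Theorem 3 then applies, with $\gamma=1$ in (5). The program is also invariant under the orthogonal matrices that commute with $L$. Averaging over these makes $A$ a function of $L$, and moving toward $\kappa\Pi$ preserves this property.

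(b) By Markov's inequality, at least half the energy of $s_C$ lies in eigenspaces with eigenvalue at most $2\rho$. The $\chi^2$ test on their span gives the upper bound.

For the lower bound, put $\lambda=\rho^2/(64\bar d)$ and $N=N_L(\lambda)$. We may assume $N\ge1$. Let $R$ be $n/N$ times the spectral projection for $(0,\lambda]$. By transitivity, $R$ is a correlation matrix, and $\|R\|_F=n/\sqrt N$. If $N\ge64$, apply Lemma 12. If $N<64$, Cheeger's inequality supplies a set of sparsity at most $2\sqrt{2\bar d\lambda}\le\rho$, so $\eta^*\ge1$. ∎

*Proof of Theorem 10.* (a) The $\ell$ coordinate cuts give orthogonal signals. Their uniform mixture has $\chi^2$ divergence $(e^{\eta^2}-1)/\ell$ from the null, which proves the lower bound.

For the upper bound, take $C\in\mathcal C(\rho)$. By complementation, assume $p=|C|/n\le1/2$. Let $S_r(C)$ be the probability that two $r$-correlated uniform points both lie in $C$. The sparsity of $C$ is $(p-S_r(C))/(p(1-p))$. Hypercontractivity gives $S_r(C)\le p^{2/(1+r)}$. Since $\rho<1$, it follows that $p\ge p_0$ for some $p_0=p_0(r,\rho)>0$.

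Let $\Gamma_r(p)$ be the probability that two $r$-correlated standard normal variables both lie below $a=\Phi^{-1}(p)$. Differentiating in the correlation gives
$$p-\Gamma_r(p)=\frac1{2\pi}\int_r^1\frac{e^{-a^2/(1+x)}}{\sqrt{1-x^2}}\,dx .$$
At $r=0$ this equals $p(1-p)$. The numerator of the integrand increases in $x$, so $p-\Gamma_r(p)\ge\rho_c\,p(1-p)$. Therefore
$$S_r(C)\ge\Gamma_r(p)+(\rho_c-\rho)p_0/2 .$$

We now use the resilient form of the Majority is Stablest theorem (Mossel, 2017, Theorem 2.8; the one-function case is credited there to O'Donnell, Servedio, Tan and Wan). For each $\theta>0$ it gives $j$ and $\theta'>0$, independent of $\ell$, with the following property. If $S_r(C)>\Gamma_r(p)+\theta$, then $\mathbf 1_C$ has a Fourier coefficient of degree between $1$ and $j$ with magnitude at least $\theta'$. Scanning the at most $\ell^j$ corresponding normalized characters therefore detects $C$ at SNR $O(\sqrt{\log\ell})$.

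(b) Let $R_{xx'}=\langle x,x'\rangle/\ell$. Then $\|R\|_F=n/\sqrt\ell$ and $\|R\|_{op}=n/\ell$. Along a random edge, $R_{xx'}\to r$ in probability. Round $R_\tau$ by signs. For small fixed $\tau$,
$$\mathbb E\,s^\top Ls/n\to\tfrac2\pi\arccos((1-\tau)r)<\rho,\qquad\mathbb E\bar s^2\le1/\ell .$$
By Markov's inequality, the event that $\{v:s_v=1\}\in\mathcal C(\rho)$ and $|\bar s|\le1/2$ has probability at least $\tau$, for small $\tau$ and large $\ell$. Apply Theorem 6 with $t=\sqrt\ell/n$. At $\eta^2=\frac34\sqrt\ell$, every test of size $1/4$ has power at most $\Phi(2^{-1/2}-z_{1/4})+o(1)<3/4$.

(c) The claim is trivial for a constant polynomial. Otherwise, after shifting and scaling, write the polynomial as $Q(y)=y^\top Ay+b^\top y$, with $A$ symmetric and $2\|A\|_F^2+\|b\|^2=1$. Let $e_1,\dots,e_\ell$ be the normalized coordinate functions, which are orthonormal. Then
$$\frac1\ell\sum_i\mathbb E\big(Q(\xi+\eta e_i)-Q(\xi)\big)^2=\frac1\ell\sum_i\Big[(\eta^2e_i^\top Ae_i+\eta\,b^\top e_i)^2+4\eta^2\|Ae_i\|^2\Big]=O\Big(\frac{\eta^4+\eta^2}{\ell}\Big).$$
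So for some $i$ the statistic changes by $o(1)$ in $L^2$. The inequality of Carbery and Wright (2001) gives $\mathbb P(|Q(\xi)-x|\le\theta)=O(\sqrt\theta)$, uniformly in $x$ and in the dimension. The rejection probability at $\beta=\eta e_i$ is therefore within $o(1)$ of that at $\beta=0$. ∎
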